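# An Additive Arithmetic Complexity Bound for the Quadratically Constrained Fractional Quadratic Problem, with an Application to Regularized Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a ratio of two indefinite quadratic functions of $n$ variables under a two-sided quadratic form constraint. Beck, Ben-Tal and Teboulle found an $\epsilon$-optimal solution in $O(n^3\log\epsilon^{-1})$ operations. We give a deterministic algorithm that uses $O(n^\omega+n^2\log^2 n\,\log\log(\kappa/\epsilon))$ operations of exact real arithmetic. Here $\omega\in(2,3]$ is any admissible exponent of matrix multiplication and $\kappa$ measures the scale of the data. We assume that the denominator is at least a known positive multiple of $1+\|x\|^2$ on the feasible set, and that the constraint satisfies a mild nondegeneracy condition. These assumptions cover both cases treated by those authors, including regularized total least squares. The constraint matrix may be indefinite and the infimum need not be attained. For fixed data, the order $\log\log\epsilon^{-1}$ is optimal among algorithms with rational constants that are given the required number of bits.

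## 1 Introduction

The subject of this paper is the problem

$$\alpha^*=\inf_{x\in\mathcal F}\frac{f_1(x)}{f_2(x)},\qquad \mathcal F=\{x\in\mathbb R^n:\ \ell\le x^TTx\le u\},\tag{1}$$

where $f_i(x)=x^TA_ix-2b_i^Tx+c_i$, the matrices $A_1,A_2,T$ are symmetric, and $n\ge2$. A point is *$\epsilon$-optimal* if it lies in $\mathcal F$ and its objective value is at most $\alpha^*+\epsilon$. Beck, Ben-Tal and Teboulle [1] treated the feasible sets

$$\mathcal F_1=\{x: L^2\le x^TTx\le U^2\}\ \ (T\succ0),\qquad \mathcal F_2=\{x: x^TTx\le U^2\}\ \ (T\succeq0).$$

Their motivation was the regularized total least squares (RTLS) problem, in which $\|Ax-b\|^2/(\|x\|^2+1)$ is minimized over $\mathcal F_2$.

Although (1) is nonconvex, it is shown in [1] that bisection on the optimal value gives an $\epsilon$-optimal point in $O(n^3\log\epsilon^{-1})$ operations. For $\mathcal F_2$, under a mild assumption on the data, Beck and Teboulle [2] proved an exact semidefinite relaxation and reduced the number of iterations to $O(\sqrt{\log\epsilon^{-1}})$. Nguyen, Sheu and Xia [11] extended the semidefinite approach to two-sided constraints. For the trust region problem, where the denominator is constant, Ye [22] obtained a doubly logarithmic dependence on $\epsilon$. Methods based on matrix-vector products [6, 21] exploit sparsity, but their bounds grow like a power of $\epsilon^{-1}$.

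The iterations of [1, 2] solve a new dense subproblem at every step, since the three matrices in (1) cannot in general be diagonalized together. The cost of linear algebra is therefore *multiplied* by a function of $\epsilon$. We show that the two costs can be *added*. Under Assumptions 1 and 2 below, which follow from those of [1], an $\epsilon$-optimal point can be found in

$$O\big(n^\omega+n^2\log^2n\,\log\log(\kappa/\epsilon)\big)\tag{2}$$

operations (Theorem 4.2). The number $\kappa$ bounds the norms of the data and the reciprocals of the two constants in the assumptions. No eigenvalue gap enters the bound.

With classical matrix multiplication, (2) is $O(n^3)$ whenever $\log\log(\kappa/\epsilon)\le n/\log^2n$. In that range the whole problem has the same order of cost as one iteration of [1]. We know of no earlier bound for (1) whose $n^\omega$ term is independent of $\epsilon$.

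The algorithm computes one bivariate determinant, eliminates a variable, and searches for the optimal multiplier among the roots of the resulting polynomial. Elimination was used to find multipliers for other nonconvex quadratic problems in [13]. Our task is to carry it out in $O(n^\omega)$ operations on every input, and to recover an exactly feasible point. For the determinant we use the principle of halving the block size of a Krylov sequence, which Villard [20] recently introduced to improve on [8]. For the elimination we combine high-order lifting [14], the reduction to multipoint evaluation of Kedlaya and Umans [9], the reshaping technique of [10], and Strassen's deformation device [15]. The published fast resultant algorithms that we know of, such as [7, 19], do not give the bound we need over the reals, so we prove the required statements in full.

**Model of computation.** We count the operations $+,-,\times,\div,\sqrt{\ }$ and comparisons on real numbers. No eigenvalue or root-finding oracle is assumed. We make no claim about bit complexity or floating-point stability.

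We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted and Cholesky-factored at the same cost. We use standard FFT-based arithmetic for polynomials and power series [5]. The notation $\tilde O$ hides logarithmic factors in dimensions and degrees, never in $\epsilon$. Matrix norms are spectral unless marked otherwise, and logarithms in complexity bounds have base 2.

Section 2 reduces (1) to a problem about two symmetric matrices. Section 3 gives a schematic algorithm for that problem, and Section 4 implements it and proves the main results. Section 5 treats RTLS and proves the lower bound. The appendix contains known results and an evaluation algorithm.

## 2 A Homogeneous Reformulation

We make two assumptions throughout.

**Assumption 1.** A number $\gamma>0$ is known such that $f_2(x)\ge\gamma(1+\|x\|^2)$ on $\mathcal F$.

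**Assumption 2.** We have $\ell\le u$ and $u>0$. Moreover, either $\ell<0$, or a unit vector $\bar x$ with $\bar x^TT\bar x>0$ is known.

In the first case of Assumption 2 put $\sigma=\min\{u,-\ell\}$ and $x_0=0$. In the second put $\sigma=\min\{u,\bar x^TT\bar x\}$ and $x_0=(u/\bar x^TT\bar x)^{1/2}\bar x$. In both cases $x_0\in\mathcal F$.

**Remark 2.1.** In [1] it is assumed that $f_2\ge\nu>0$ on the feasible set, and that $A_2\succ0$ when the constraint matrix is singular. For $\mathcal F_1$, which includes $\mathcal F_2$ with $T\succ0$, take any unit $\bar x$ and $\gamma=\nu/(1+U^2/\lambda_{\min}(T))$. For $\mathcal F_2$ with $A_2\succeq aI$, $a>0$, take $\ell=-U^2$. Then $f_2(x)\ge a\|x\|^2/2-c$ with $c=2\|b_2\|^2/a+|c_2|$, so we may take $\gamma^{-1}=2/a+(1+2c/a)/\nu$.

Define

$$M_i=\begin{pmatrix}A_i&-b_i\\-b_i^T&c_i\end{pmatrix},\qquad G_\rho=\begin{pmatrix}T&0\\0&-\rho\end{pmatrix},$$

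and the following matrices of order $N=2n+2$:

$$P=M_1\oplus M_1,\qquad Q=M_2\oplus M_2,\qquad G=G_\ell\oplus G_u.$$

Let $\kappa$ be a known number with

$$\kappa\ge\max\{2,\|M_1\|,\|M_2\|,\|G\|,\gamma^{-1},\sigma^{-1}\}.\tag{3}$$

Frobenius norms may be used to obtain one. Assumption 1 gives $\gamma\le\kappa$ and $|\alpha^*|\le\kappa^2$. The first lemma replaces $\mathcal F$ by the cone $\mathcal K=\{v\ne0:v^TGv=0\}$.

**Lemma 2.1.**

1. For each $x\in\mathcal F$ there is $v\in\mathcal K$ with $v^TPv/v^TQv=f_1(x)/f_2(x)$.
2. Every $v\in\mathcal K$ satisfies $v^TQv\ge\gamma\|v\|^2$.
3. Given $v\in\mathcal K$ and $\delta>0$, a point of $\mathcal F$ with objective value at most $v^TPv/v^TQv+\delta$ can be found in $O(n^2)$ operations.

**Proof:** For the first statement, write $x^TTx=\theta\ell+(1-\theta)u$ with $\theta\in[0,1]$. Put $z=(x,1)$ and $v=(\sqrt\theta\,z,\sqrt{1-\theta}\,z)$.

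Now let $v=(z_1,z_2)\in\mathcal K$, with $z_i=(x_i,t_i)$. Choose $\rho\in[\ell,u]$ such that $\ell t_1^2+ut_2^2=\rho(t_1^2+t_2^2)$. Then $\sum_i z_i^TG_\rho z_i=0$. By Lemma A.1 we may assume that both terms vanish, without changing $\sum_i z_iz_i^T$.

Let $z=(x,t)$ be a nonzero $z_i$, normalized to unit length. If $t\ne0$, then $x/t\in\mathcal F$. If $t=0$, then $x^TTx=0$, and for $0<\theta\le1$ we define

$$z(\theta)=\begin{cases}(x+\theta x_0,\ \theta)&\text{if }Tx=0,\\ (x+\theta^2\rho y,\ \theta)&\text{if }Tx\ne0.\end{cases}$$

Here $y=y_0-(y_0^TTy_0)x$ and $y_0=Tx/(2\|Tx\|^2)$, so that $y^TTy=0$ and $x^TTy=1/2$. In both cases $z(\theta)=\theta(x',1)$ with $x'\in\mathcal F$. Also $\|z(\theta)-z\|\le c\theta$, where $c=1+\|x_0\|$ in the first case and $c=1+|\rho|\|y\|$ in the second. Thus $z^TM_2z\ge\gamma$, directly if $t\neq0$ and by continuity if $t=0$. This proves the second statement.

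For the third, put $a=v^TPv/v^TQv$ and choose $z$ with $z^TM_1z\le a\,z^TM_2z$. If $t\ne0$, return $x/t$. Otherwise note that $H=M_1-(a+\delta)M_2$ satisfies $z^THz\le-\delta\gamma$. Taking $c\theta=\min\{1,\delta\gamma/(3\|H\|_F)\}$ gives $z(\theta)^THz(\theta)\le0$, and we return the corresponding $x'$. $\square$

The next lemma allows us to replace the equation $v^TGv=0$ by a penalty. Put $K(h,\beta)=\kappa(h+h^2/\beta)$.

**Lemma 2.2.** From any $v\in\mathbb R^N$ one can compute in $O(N^2)$ operations a vector $\hat v$ with $\hat v^TG\hat v=0$ such that, for every symmetric $H$ with $\|H\|\le h$ and every $\beta>0$,

$$\hat v^TH\hat v\le v^THv+\beta\|v\|^2+K(h,\beta)\,|v^TGv|.$$

**Proof:** If $v^TGv=0$, take $\hat v=v$. Otherwise Assumption 2 supplies a unit vector $g$ such that $g^TGg$ has the opposite sign and $|g^TGg|\ge\sigma$. The equation $(v+\theta g)^TG(v+\theta g)=0$ has two real roots, whose product has modulus at most $\kappa|v^TGv|$. Take the root $\theta$ of smaller modulus and put $\hat v=v+\theta g$. Then $\theta^2\le\kappa|v^TGv|$, and

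$$\hat v^TH\hat v-v^THv\le2h|\theta|\|v\|+h\theta^2\le\beta\|v\|^2+(h+h^2/\beta)\theta^2.\qquad\square$$

For symmetric matrices $A,B$, a *$\delta$-certificate* is a pair $(v,\mu)$ such that

$$\|v\|=1,\qquad|\mu|\le1,\qquad v^TAv+|v^TBv|\le\lambda_{\min}(A+\mu B)+\delta.\tag{4}$$

**Proposition 2.1.** Let $0<\epsilon\le1/2$. An $\epsilon$-optimal point of (1) can be found by computing two certificates and performing $O(n^\omega)$ further operations. In both computations the matrices have order $N$, and their norms and $\delta^{-1}$ have known bounds of size $(\kappa/\epsilon)^{O(1)}$.

**Proof:** The first certificate makes the denominator positive definite. Let $K_1=K(2\kappa,\gamma/4)$, and let $(v,\mu)$ be a $\gamma/4$-certificate for $(Q,K_1G)$. Lemma 2.1(2) and Lemma 2.2, with $H=Q-\gamma I$, give $v^TQv+K_1|v^TGv|\ge3\gamma/4$. Hence

$$C:=Q+\mu K_1G\succeq(\gamma/2)I.$$

The forms $C$ and $Q$ agree on $\mathcal K$. Compute $W$ with $W^TCW=I$, so that $\|W\|^2\le2/\gamma$.

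Put $h=\kappa+(\kappa^2+1)\kappa(1+K_1)$ and $K_2=K(h,\epsilon\gamma/16)$. Let $(w,\mu')$ be an $\epsilon/4$-certificate for $(W^TPW,K_2W^TGW)$. By Lemma 2.1(1),

$$\lambda_{\min}\big(W^T(P+\mu'K_2G)W\big)\le\alpha^*.$$

Thus $v=Ww$ satisfies $v^TCv=1$, $\|v\|^2\le2/\gamma$ and $v^TPv+K_2|v^TGv|\le\alpha^*+\epsilon/4$. The matrix $H=P-(\alpha^*+\epsilon/2)C$ has norm at most $h$, so Lemma 2.2 gives

$$\hat v^TH\hat v\le\epsilon/4-\epsilon/2+\epsilon/8<0.$$

Consequently $\hat v\in\mathcal K$ and $\hat v^TP\hat v/\hat v^TQ\hat v<\alpha^*+\epsilon/2$. Apply Lemma 2.1(3) with $\delta=\epsilon/2$. $\square$

## 3 A Schematic Algorithm

We now compute a certificate (4). After scaling, we may assume that $\|A\|,\|B\|\le1$ and $0<\delta\le1/4$. Define

$$\eta=\frac\delta{18},\qquad D=\frac\eta N\operatorname{diag}(1,2,\dots,N),\qquad E(\mu)=A+\mu B-\mu^2D.$$

The last term has norm at most $\eta$ for $|\mu|\le1$. Its purpose is to give $E$ a known leading coefficient with distinct nonzero eigenvalues, which will rule out all degenerate cases in Section 4.

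Let $\lambda_i(\mu)$ be the eigenvalues of $E(\mu)$, and let $\varphi(\mu)$ be the smallest. Put

$$p(\mu,\lambda)=\det(\lambda I-E(\mu)),\qquad\Delta(\mu)=\prod_{i=1}^Np_\mu(\mu,\lambda_i(\mu)),$$

where subscripts on $p$ denote partial derivatives. Since $\Delta(\mu)=\det p_\mu(\mu,E(\mu))$, the function $\Delta$ is a polynomial. Lemma 4.1 will show that it is not identically zero.

**Lemma 3.1.** Every maximizer $\mu^*$ of $\varphi$ on $[-1,1]$ is an endpoint or a root of $\Delta$.

**Proof:** Let $|\mu^*|<1$. If $\varphi(\mu^*)$ is a multiple eigenvalue, the adjugate of $\varphi(\mu^*)I-E(\mu^*)$ vanishes, and hence so does $p_\mu(\mu^*,\varphi(\mu^*))$. If it is simple, then $\varphi'(\mu^*)=0$, and differentiating $p(\mu,\varphi(\mu))=0$ gives the same conclusion. $\square$

To *probe* a point $\mu\in[-1,1]$ means to compute numbers $\lambda$ and $s$ with

$$\varphi(\mu)-\eta^2/N\le\lambda<\varphi(\mu),\qquad s=-p_\mu(\mu,\lambda)/p_\lambda(\mu,\lambda).$$

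With a probe we associate the matrix $X=Y/\operatorname{tr}Y$, where $Y=(E(\mu)-\lambda I)^{-1}$. It is positive definite with trace one. The probe itself does not form it.

**Lemma 3.2.** Every probe satisfies

$$|\operatorname{tr}XB-s|\le2\eta,\qquad\operatorname{tr}X(A+\mu B)\le\lambda_{\min}(A+\mu B)+2\eta,\tag{5}$$

$$\varphi(\nu)\le\varphi(\mu)+\eta^2+s(\nu-\mu)\quad\text{for all }\nu\in\mathbb R.\tag{6}$$

**Proof:** Logarithmic differentiation of $p$ gives $s=\operatorname{tr}X(B-2\mu D)$. Moreover,

$$\operatorname{tr}XE(\mu)=\lambda+N/\operatorname{tr}Y\le\lambda+N(\varphi(\mu)-\lambda)\le\varphi(\mu)+\eta^2.$$

Now (5) follows from $0\preceq D\preceq\eta I$. For (6), use $\varphi(\nu)\le\operatorname{tr}XE(\nu)$ and $E(\nu)\preceq E(\mu)+(\nu-\mu)(B-2\mu D)$. $\square$

Call a probe *terminal* if $|s|-\mu s\le2\eta$. A nonterminal probe has $|s|>\eta$. It has $s>\eta$ if $\mu=-1$, and $s<-\eta$ if $\mu=1$.

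**Schematic Algorithm**

**Initial Step:** Compute the coefficients of $p$ and $\Delta$, and approximate all roots of $\Delta$ within $\eta$. Let $\mathcal N$ consist of $\pm1$ and the real parts of the approximations. Form the sorted list consisting of $\pm1$ and those points $\nu\pm3\eta$, $\nu\in\mathcal N$, that lie in $[-1,1]$.

**General Step:** Probe $-1$ and $1$. Then perform a binary search on the list, keeping a left point $\mu_-$ with $s_->\eta$ and a right point $\mu_+$ with $s_+<-\eta$.

**Stopping Rule:**

(a) If a probe is terminal, stop with its $\mu$ and $X$.

(b) If $\mu_-$ and $\mu_+$ are adjacent in the list, stop with $\mu=\mu_-$ and $X=\theta X_-+(1-\theta)X_+$, where $\theta s_-+(1-\theta)s_+=0$.

**Output:** Form $X$ and put $b=\operatorname{tr}XB$. Apply Lemma A.1 to the matrix $B-bI$ and the columns of a Cholesky factor of $X$. Normalize the resulting vectors, select the one $v$ with the least $v^TAv$, and return $(v,\mu)$.

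**Proposition 3.1.** The schematic algorithm returns a $\delta$-certificate.

**Proof:** The output step writes $X$ as a convex combination of matrices $v_iv_i^T$ with $\|v_i\|=1$ and $v_i^TBv_i=b$. It therefore suffices to prove

$$\operatorname{tr}XA+|b|\le\lambda_{\min}(A+\mu B)+18\eta.\tag{7}$$

In case (a), (5) gives $|b|-\mu b\le6\eta$, and (7) follows with $8\eta$ in place of $18\eta$.

In case (b), let $\mu^*$ maximize $\varphi$ on $[-1,1]$. Applying (6) at $\mu_-$ and $\mu_+$ gives $\mu_--\eta\le\mu^*\le\mu_++\eta$. By Lemma 3.1, some $\nu\in\mathcal N$ lies within $\eta$ of $\mu^*$. Hence $\nu-3\eta<\mu_+$ and $\nu+3\eta>\mu_-$. By adjacency, neither of the points $\nu\pm3\eta$ lies in $(\mu_-,\mu_+)$. It follows that $\mu_+-\mu_-\le6\eta$.

Since $\|B\|\le1$, (5) now yields

$$\operatorname{tr}X_\pm(A+\mu_-B)\le\lambda_{\min}(A+\mu_-B)+14\eta.$$

It also yields $|b|\le2\eta$. These inequalities imply (7). $\square$

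Two questions remain: how fast can $p$ be computed, and how fast can $\Delta$ be obtained from it? We show next that each takes $O(N^\omega)$ operations, whatever the value of $\eta$.

## 4 Analysis and Main Results

It is convenient to expand around $\mu=\infty$. Put $Z=-D+zB+z^2A$ and

$$\chi(z,y)=z^{2N}p(1/z,y/z^2)=\det(yI-Z),$$

$$\psi(z,y)=z^{2N-1}p_\mu(1/z,y/z^2)=\operatorname{tr}\big[(2D-zB)\operatorname{adj}(yI-Z)\big].$$

For polynomials in $z$ and $y$, the symbol $\deg$ denotes the weighted degree with $\deg z=1$ and $\deg y=2$. Thus $\deg\chi\le2N$ and $\deg\psi\le2N-1$. The coefficients of $\chi$ and $\psi$ are those of $p$ and $p_\mu$, reindexed.

### 4.1 Computing the Determinant

The following proof applies the halving principle of [20] to $Z$. Its inner recursion is a block form of the fast Padé algorithm [3].

**Proposition 4.1.** The polynomial $\chi$ can be computed in $O(N^\omega)$ operations.

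**Proof:** We may assume that $N$ is a power of two. Indeed, padding $A,B$ with zeros and $D$ with further distinct diagonal entries multiplies $\chi$ by a known monic polynomial in $y$. This factor can be divided out in $\tilde O(N^2)$ operations.

There is one stage for each $d=1,2,4,\dots,N$. Put $m=N/d$. Let $U$ be the $N\times m$ matrix whose columns are the indicator vectors of consecutive groups of $d$ indices, and let

$$S_j=U^TZ^jU,\qquad\deg S_j\le2j.$$

The stage receives $S_0,\dots,S_{2d-1}$. For $d=1$ these are $I$ and $Z$. We will extend the sequence to $S_0,\dots,S_{4d-1}$. Adding adjacent pairs of rows and columns then gives the input of the next stage. All these matrices have degree less than $8d$, so it suffices to compute over $\mathcal R=\mathbb R[z]/(z^{8d})$.

At $z=0$, the matrix $V=(U,ZU,\dots,Z^{d-1}U)$ is a direct sum of nonsingular Vandermonde matrices, up to column order. Hence $V$ is invertible over $\mathcal R$. For the same reason, the block Hankel matrices $H_k=(S_{i+j})_{0\le i,j<k}$, $k\le d$, are positive definite at $z=0$.

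*The recurrence.* Put $S(x)=\sum_{j\ge0}S_jx^j$. For $0\le k\le d$ we construct polynomials $q_k,\pi_k$ and a series $e_k$, with coefficients in $\mathcal R^{m\times m}$, such that

$$Sq_k-\pi_k=x^{2k}e_k,\qquad q_k(0)=I,\qquad\deg_xq_k\le k,\qquad\deg_x\pi_k<k.\tag{8}$$

Start from $(q_0,\pi_0,e_0)=(I,0,S)$ and $(q_{-1},\pi_{-1},e_{-1})=(0,-x^{-2}I,I)$. The coefficients of $x^k,\dots,x^{2k}$ in (8) show that $e_k(0)$ is the Schur complement of $H_k$ in $H_{k+1}$. For $k<d$ it is thus positive definite at $z=0$, and invertible. With primes denoting derivatives in $x$, define

$$b_k=e_{k-1}(0)^{-1}e_k(0),\qquad a_k=e_k(0)^{-1}\big(e_k'(0)-e_{k-1}'(0)b_k\big),\qquad\Theta_k=\begin{pmatrix}I-a_kx&x^2I\\-b_k&0\end{pmatrix}.$$

Set

$$(e_{k+1},e_k)=x^{-2}(e_k,e_{k-1})\Theta_k,\qquad(q_{k+1},x^2q_k)=(q_k,x^2q_{k-1})\Theta_k,$$

and update $\pi$ in the same way as $q$. The choice of $a_k,b_k$ makes the division by $x^2$ exact, and (8) is preserved.

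The product $\Theta_k\cdots\Theta_{k+h-1}$ has degree at most $2h$ in $x$, and depends only on $(e_k,e_{k-1})$ modulo $x^{2h}$. To obtain it, compute its first half recursively, update the pair of series, compute the second half recursively, and multiply. In this way $q_d$ and $\pi_d$ are found from $S_0,\dots,S_{2d-1}$ with $O(d\log^2 2d)$ operations in $\mathcal R^{m\times m}$. Each costs $O(m^\omega d\log2d)$ real operations, using Newton iteration for inverses.

*The extension.* Write $q_d=\sum_iq^{(i)}x^i$ and put $Y=\sum_iZ^{d-i}Uq^{(i)}$. For $j\ge0$, the coefficient of $x^{d+j}$ in $Sq_d$ is $U^TZ^jY$. By (8) we have $V^TY=0$, so $Y=0$. Therefore $S=\pi_dq_d^{-1}$ exactly, and one series division gives $S_0,\dots,S_{4d-1}$.

When $d=N$, the identity $Y=0$ says that the monic polynomial $y^Nq_N(1/y)$, evaluated at $Z$, annihilates $U$. So does $\chi$, by the Cayley–Hamilton theorem. Since $V$ is invertible, the two polynomials agree over $\mathcal R$. This determines $\chi$.

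As $\omega>2$ and $d$ runs over powers of two, the total cost is

$$\sum_dO(m^\omega d^2\log^32d)=O(N^\omega)\sum_dd^{2-\omega}\log^32d=O(N^\omega).\qquad\square$$

### 4.2 Eliminating the Eigenvalue

Let $J=N(2N-1)$ and $R(z)=\det\psi(z,Z)$. Then $\deg R\le J$ and $\Delta(\mu)=\mu^JR(1/\mu)$.

**Lemma 4.1.** The polynomial $\Delta$ has degree exactly $J$, and its roots have modulus at most $1+(12N/\eta)^{N^2}$.

**Proof:** The formula for $\psi$ gives

$$R(0)=\prod_i\Big(2D_{ii}\prod_{j\ne i}(D_{jj}-D_{ii})\Big),\tag{9}$$

so $|R(0)|\ge(\eta/N)^{N^2}$. For complex $|z|\le1$ we have $\|Z\|\le3$. At every eigenvalue $y$ of $Z$, therefore, $|\psi(z,y)|\le3N6^{N-1}\le12^N$. By Cauchy's estimate, all coefficients of $R$ have modulus at most $12^{N^2}$. Cauchy's bound for roots completes the proof. $\square$

**Proposition 4.2.** Given $\chi$, the polynomial $\Delta$ can be computed in $O(N^\omega)$ operations.

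**Proof:** *Step 1: the logarithmic derivative.* Let $\mathcal O=\mathbb R[z][y]/(\chi)$ and $\widehat{\mathcal O}=\mathbb R[[z]][y]/(\chi)$. Represent their elements by remainders of degree less than $N$ in $y$, and let $\tau(h)$ be the coefficient of $y^{N-1}$ in the remainder of $h$. Reduction modulo $\chi$ does not increase weighted degree. Hence in $\mathcal O$ we have $\deg(hh')\le\deg h+\deg h'$ and $\deg\tau(h)\le\deg h$.

The roots of $\chi(0,y)$ are real and simple, so $\chi=\prod_i(y-y_i(z))$ with $y_i\in\mathbb R[[z]]$. By (9), $\psi$ is invertible in $\widehat{\mathcal O}$. Its inverse modulo $z^j$ costs $\tilde O(N^2+Nj)$ operations, by the Euclidean algorithm at $z=0$ followed by Newton iteration.

Lagrange interpolation gives $\tau(h)=\sum_ih(z,y_i)/\chi_y(z,y_i)$. Since $R=\prod_i\psi(z,y_i)$ and $y_i'=-\chi_z/\chi_y$, we obtain

$$\frac{R'}R=\tau(w/\psi)=:\sum_{k\ge0}c_kz^k,\qquad w=\chi_y\psi_z-\chi_z\psi_y,\qquad\deg w\le4N.$$

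It suffices to find $c_k$ for $k<2N^2$. Integration, series exponentiation and (9) then give $R$ in $\tilde O(N^2)$ operations.

*Step 2: small representatives of $z^{-k}$ modulo $\psi$.* This step is a form of high-order lifting [14]. Call $h\in\mathcal O$ a *$(k,s)$-shift* if

$$\deg h\le s,\qquad1-z^kh=\psi b\quad\text{for some }b\in\mathcal O\text{ with }\deg b\le k+s.\tag{10}$$

The cofactor $b$ is used only in the analysis. The element $1$ is a $(0,0)$-shift. The product of a $(k,s)$-shift $h$ and a $(k',s')$-shift $h'$ is a $(k+k',s+s')$-shift, with cofactor $b+z^khb'$.

Shifts can also be reduced. Let $h$ be a $(k,s)$-shift and let $j\ge s$. Let $g$ be the truncation of $h/\psi$ modulo $z^j$, and put $\tilde h=(h-\psi g)/z^j\in\mathcal O$. Then $\deg g\le j+2N$, $\deg\tilde h\le4N$, and

$$1-z^{k+j}\tilde h=\psi(b+z^kg).$$

Thus $\tilde h$ is a $(k+j,4N)$-shift.

For $k\le8N+1$, one reduction of $1$ gives a $(k,4N)$-shift. For larger $k$, write $k=2k'+j$ with $j\in\{8N,8N+1\}$, square a $(k',4N)$-shift, and reduce. For any $k=O(N^2)$, a $(k,4N)$-shift therefore costs $\tilde O(N^2)$ operations.

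*Step 3: one linear functional gives all coefficients.* Fix an integer $r>8/(\omega-2)$. Let $d$ be the least power of two with $d^r\ge2N^2$, so that $d^r=O(N^2)$. For $0\le i<r$, compute a $(d^i,4N)$-shift $h_i$ and regard it as a polynomial in $\mathbb R[z,y]$. For $k=\sum_ik_id^i$ with $0\le k_i<d$, put

$$h^{(k)}=\prod_{i<r}h_i^{k_i}.$$

This polynomial has degree at most $s:=4Nrd$, and its class in $\mathcal O$ is a $(k,s)$-shift. By (10),

$$w/\psi=wb+z^kwh^{(k)}/\psi,\qquad\deg\tau(wb)\le k+s+4N.$$

Put $m=s+4N+1$, and let $\Lambda(h)$ be the coefficient of $z^m$ in $\tau(wh/\psi)$. We conclude that

$$c_{m+k}=\Lambda(h^{(k)})\qquad(0\le k<d^r).\tag{11}$$

The coefficients $c_0,\dots,c_{m-1}$ are read directly from $w/\psi$ modulo $z^{m+1}$.

*Step 4: reduction to weighted power sums.* This is the transposed form of the reduction in [9]. Let $s'$ be the least power of two greater than $s$. For a remainder $g$, the series $\tau(y^jg)$ is the coefficient of $y^{-j-1}$ in the expansion of $g/\chi$ at $y=\infty$. Take $g=w/\psi$ modulo $z^{m+1}$. One bivariate series division then gives all the values $\Lambda(z^iy^j)$, $0\le i,j<s'$, in $\tilde O(s^2)$ operations.

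A two-dimensional inverse FFT converts these values into weights $\Lambda_\xi$, indexed by the pairs $\xi$ of $s'$-th roots of unity, such that

$$\Lambda(h)=\sum_\xi\Lambda_\xi h(\xi)$$

whenever both partial degrees of $h$ are less than $s'$. A further $r$ FFTs give all the values $h_i(\xi)$. Now (11) reads

$$c_{m+k}=\sum_\xi\Lambda_\xi\prod_{i<r}h_i(\xi)^{k_i}.$$

There are $O(s^2)=O(d^{r+2})$ indices $\xi$. Split them into $O(d^2)$ groups of size $d^r$, padding with zero weights, and apply Lemma B.1 to each group. The total cost is

$$\tilde O(d^{r+4})=\tilde O(N^{2+8/r})=O(N^\omega).\qquad\square$$

### 4.3 The Overall Cost

**Theorem 4.1.** Let $A,B$ be symmetric matrices of order $N\ge2$ with $\|A\|,\|B\|\le1$, and let $0<\delta\le1/4$. A $\delta$-certificate can be computed deterministically in $O(N^\omega+N^2\log^2N\,\log\log\delta^{-1})$ operations.

**Proof:** Run the schematic algorithm, which is correct by Proposition 3.1. By Propositions 4.1 and 4.2, the coefficients of $p$ and $\Delta$ cost $O(N^\omega)$.

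Scale the roots of $\Delta$ into the unit disc using Lemma 4.1. Theorem A.1, with degree $J<2N^2$ and $b=O(N^2\log(N/\eta))$, then gives the required approximations in

$$O\big(N^2\log^2N\,(\log^2N+\log\log\delta^{-1})\big)$$

operations. Sorting costs $O(N^2\log N)$.

The search makes $O(\log N)$ probes. Each probe forms $p(\mu,\cdot)$, whose roots lie in $[-3,3]$, and approximates these roots within $\eta^2/(4N)$. The least real part, decreased by $\eta^2/(2N)$, is an admissible $\lambda$. Including the evaluation of $s$, a probe costs $O(N^2+N\log^2N\,\log\log\delta^{-1})$.

The output step needs at most two inversions, one Cholesky factorization, a constant number of matrix products and $O(N^2)$ further operations. Finally, $N^2\log^4N=O(N^\omega)$. $\square$

Combining Proposition 2.1 with Theorem 4.1 gives the main result.

**Theorem 4.2.** Suppose that problem (1) satisfies Assumptions 1 and 2. Let $\kappa$ satisfy (3), and let $0<\epsilon\le1/2$. A point $x\in\mathcal F$ with $f_1(x)/f_2(x)\le\alpha^*+\epsilon$ can be computed deterministically in

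$$O\big(n^\omega+n^2\log^2n\,\log\log(\kappa/\epsilon)\big)$$

operations of exact real arithmetic. The implied constant depends only on $\omega$ and the matrix multiplication algorithm.

## 5 Application to the RTLS Problem

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, let $L$ have at most $n$ rows, and let $U>0$. The RTLS problem is

$$\inf\Big\{\frac{\|Ax-b\|^2}{\|x\|^2+1}:\ \|Lx\|\le U\Big\}.\tag{12}$$

Our assumptions hold with $T=L^TL$, $\gamma=1$ and $u=-\ell=U^2$. Forming $M_1$ and $T$ costs $O(mn^{\omega-1})$, so Theorem 4.2 gives the following.

**Corollary 5.1.** Put $\kappa=\max\{2,\|A\|_F^2+\|b\|^2,\|L\|_F^2,U^2,U^{-2}\}$. For $0<\epsilon\le1/2$, an $\epsilon$-optimal point of (12) can be computed in $O(mn^{\omega-1}+n^2\log^2n\,\log\log(\kappa/\epsilon))$ operations. No rank or attainment condition is needed.

We finish with a lower bound. Suppose that the tolerance is specified by an integer $k$, with $\epsilon=2^{-k}$. Since $2^{-k}$ can be formed in $O(\log k)$ operations, the corollary gives $O(\log k)$ operations for fixed data. This order cannot be improved.

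**Proposition 5.1.** There is an instance of (12), with $n=2$ and integer data, on which every algorithm in our model that uses finitely many rational constants needs at least $(\frac12-o(1))\log_2k$ operations to produce a $2^{-k}$-optimal point from the input $k$.

**Proof:** Take the numerator $x_1^2+(x_2-x_1)^2+(x_2-1)^2$ and the constraint $\|x\|\le2$. The characteristic polynomial of $M_1$ is $\lambda^3-5\lambda^2+6\lambda-1$, which is irreducible over $\mathbb Q$. The smallest eigenvalue has the eigenvector $(\sin\frac\pi7,\sin\frac{2\pi}7,\sin\frac{3\pi}7)$. Dividing by its last coordinate gives a feasible point. Hence $\alpha^*$ equals this eigenvalue and has degree three.

We use the absolute logarithmic Weil height $\operatorname{ht}$; see [18]. It satisfies

$$\operatorname{ht}(a\circ b)\le\operatorname{ht}(a)+\operatorname{ht}(b)+\ln2$$

for each arithmetic operation $\circ$, and $\operatorname{ht}(\sqrt a)=\operatorname{ht}(a)/2$. After $t$ operations, the objective value $\beta$ of the output therefore has height $O(2^t\log k)$. It lies in a field of degree $2^j$ with $j\le t$, so $\beta\ne\alpha^*$.

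Liouville's inequality states that a nonzero algebraic number $a$ of degree $q$ satisfies $|a|\ge\exp(-q\operatorname{ht}(a))$. Applied to $\beta-\alpha^*$, it gives $2^{-k}\ge\exp(-O(4^t\log k))$. Thus $4^t=\Omega(k/\log k)$. $\square$

## Appendix

### A Known Results

**Lemma A.1 (Sturm and Zhang [16]).** Let $H$ be symmetric and let $v_1,\dots,v_k\in\mathbb R^N$, $k\le N$, satisfy $\sum_iv_i^THv_i=0$. At most $k-1$ plane rotations of pairs of these vectors make every $v_i^THv_i$ zero while preserving $\sum_iv_iv_i^T$. Given the vectors $Hv_i$, this takes $O(kN)$ operations.

Each rotation combines a positive term with a negative one, and annihilates one of them by solving a scalar quadratic equation.

**Theorem A.1 (Pan [12]).** Let a complex polynomial of degree $d\ge2$ have all its roots in the unit disc, and let $b\ge2$. All the roots, counted with multiplicity, can be approximated within $2^{-b}$ deterministically in $O(d\log^2d\,(\log^2d+\log b))$ operations. No separation of the roots is required.

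**Theorem A.2 (Transposition principle [4, 17]).** If a linear map $\mathbb C^a\to\mathbb C^b$ is computed by a straight-line program of $t$ additions and multiplications by constants, then reversing the program computes the transposed map in $O(t+a+b)$ operations.

### B An Algorithm for Multipoint Evaluation

The proof below deforms the evaluation points to a grid, in the spirit of [15]. It then removes one variable at a time by substituting for its powers, as in [10].

**Lemma B.1.** Fix $r\ge1$, and let $d\ge2$ be a power of two. Given $d^r$ arbitrary points $P_\xi\in\mathbb C^r$ and weights $\Lambda_\xi\in\mathbb C$, all the sums

$$\sum_\xi\Lambda_\xi P_{\xi,1}^{k_1}\cdots P_{\xi,r}^{k_r},\qquad0\le k_1,\dots,k_r<d,$$

can be computed in $\tilde O(d^{r+2})$ operations. The hidden constant and the power of $\log d$ depend only on $r$.

**Proof:** The map from weights to sums is the transpose of the evaluation, at the points $P_\xi$, of a polynomial $F$ with partial degrees less than $d$. By Theorem A.2 it suffices to perform this evaluation by a program that is linear in $F$. We include the cost of computing its constants from the points.

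Let $\Omega$ be the set of $d$-th roots of unity. For $1\le e\le rd$, put $\mathcal R_e=\mathbb C[t]/(t^e)$. A *deformed grid* of dimension $j$ is a family of points $p_\xi\in\mathcal R_e^j$, indexed by $\xi\in\Omega^j$, with $p_\xi\equiv\xi\pmod t$. Consider polynomials over $\mathcal R_e$ in $j$ variables with partial degrees less than $d$. Their evaluation on a deformed grid reduces modulo $t$ to the discrete Fourier transform, so it is invertible.

We claim that, for $0\le j\le r$, evaluation and interpolation on every deformed grid cost $\tilde O(ed^{j+1})$, uniformly in $e\le rd$. The case $j=0$ is trivial. Assume the claim for $j-1$.

*Evaluation.* Divide the grid into $d$ slices according to $\xi_j$. On each slice, the first $j-1$ coordinates $p'_\xi$ form a deformed grid of dimension $j-1$. Put $q=\log_2d$. By $q$ interpolations, find polynomials $g_0,\dots,g_{q-1}$ in $y'=(y_1,\dots,y_{j-1})$ such that

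$$g_i(p'_\xi)=p_{\xi,j}^{\,2^i}\quad\text{on the slice}.$$

Write $F=\sum_{k<d}F_k(y')y_j^k$. With $k_i\in\{0,1\}$ the binary digits of $k$, form

$$\tilde F(y')=\sum_{k<d}F_k(y')\prod_{i<q}g_i(y')^{k_i}.$$

Then $\tilde F(p'_\xi)=F(p_\xi)$ on the slice, and the partial degrees of $\tilde F$ are less than $(q+1)d$. Forming $\tilde F$ takes at most $dq$ products of polynomials with $\tilde O(ed^{j-1})$ complex coefficients, hence $\tilde O(ed^j)$ operations.

Split $\tilde F$ into $(q+1)^{j-1}$ polynomials with partial degrees less than $d$, each multiplied by a monomial in $y_1^d,\dots,y_{j-1}^d$. Evaluate these by induction and combine the values. Since $j\le r$ is bounded, a slice needs only polylogarithmically many calls in dimension $j-1$, each of cost $\tilde O(ed^j)$. The $d$ slices together cost $\tilde O(ed^{j+1})$. The $g_i$ depend only on the grid, so the program is linear in $F$.

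*Interpolation.* For $e=1$, use the inverse FFT. For $e>1$, put $e'=\lceil e/2\rceil$ and find recursively an interpolant $F_0$ modulo $t^{e'}$. Evaluate $F_0$ modulo $t^e$ and subtract the result from the prescribed values. Divide this residual by $t^{e'}$ and interpolate it recursively modulo $t^{e-e'}$, obtaining $F_1$. The answer is $F_0+t^{e'}F_1$. There are $O(\log 2e)$ levels of recursion, and the precisions on each level sum to at most $e$. The cost is therefore $\tilde O(ed^{j+1})$, which proves the claim.

Finally, index the given points by $\Omega^r$ in any way. Take $e=rd$ and $p_\xi=\xi+t(P_\xi-\xi)$. Each $F(p_\xi)$ is a polynomial in $t$ of degree at most $r(d-1)<e$, so evaluation over $\mathcal R_e$ finds it exactly. Setting $t=1$ gives $F(P_\xi)$. The total cost is $\tilde O(d^{r+2})$. $\square$

## References

[1] A. Beck, A. Ben-Tal and M. Teboulle. Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares. *SIAM J. Matrix Anal. Appl.* 28 (2006), 425–445.

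[2] A. Beck and M. Teboulle. A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. *Math. Program.* 118 (2009), 13–35.

[3] R. P. Brent, F. G. Gustavson and D. Y. Y. Yun. Fast solution of Toeplitz systems of equations and computation of Padé approximants. *J. Algorithms* 1 (1980).

[4] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[5] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[6] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Math. Program.* 158 (2016).

[7] J. van der Hoeven and G. Lecerf. Fast computation of generic bivariate resultants. *J. Complexity* 62 (2021).

[8] E. Kaltofen and G. Villard. On the complexity of computing determinants. *Comput. Complexity* 13 (2004).

[9] K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40 (2011).

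[10] V. Neiger, J. Rosenkilde and G. Solomatov. Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation. *Proc. ISSAC*, 2020.

[11] V.-B. Nguyen, R.-L. Sheu and Y. Xia. An SDP approach for solving quadratic fractional programming problems. arXiv:1402.4198, 2014.

[12] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33 (2002).

[13] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata. Solving generalized CDT problems via two-parameter eigenvalues. *SIAM J. Optim.* 26 (2016).

[14] A. Storjohann. High-order lifting and integrality certification. *J. Symbolic Comput.* 36 (2003).

[15] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264 (1973).

[16] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.* 28 (2003).

[17] A. Bostan, G. Lecerf and É. Schost. Tellegen's principle into practice. *Proc. ISSAC*, 2003.

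[18] M. Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.

[19] G. Villard. On computing the resultant of generic bivariate polynomials. *Proc. ISSAC*, 2018.

[20] G. Villard. On computing the determinant over a ring. arXiv:2611.07786, 2026.

[21] L. Wang, T. Ma and Y. Xia. A linear-time algorithm for minimizing the ratio of quadratic functions with a quadratic constraint. *Comput. Appl. Math.* 40 (2021).

[22] Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*, Princeton University Press, 1992.
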